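\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ber}{\mathrm{Bernoulli}}
\newcommand{\Lavg}{\overline{L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Tail bounds for list-decoding and average-radius list-decoding\\ of random binary linear codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix an error fraction $p\in(0,1/2)$. With high probability, a random binary linear code of rate $1-h(p)-\eps$ has list size $h(p)/\eps+O(1)$. This holds whether the radius of a list is measured by the largest or by the average distance to its center.

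We ask what these two list sizes become when the code may fail only with probability $2^{-\gamma n}$. Let $s=h(p)+\eps<1$. The following hold for all constants $\eps,\gamma>0$ and all sufficiently large lengths $n$, with implied constants that depend only on $p$.
\begin{itemize}
\item For list-decoding, the list size is $\Theta\big(2^{\gamma/s}/\eps+2^{\gamma/(s-2p)}\big)$. More precisely, it is $\frac{s}{\eps}\Psi(\gamma/s)+O(2^{\gamma/(s-2p)})$, where $\Psi$ interpolates $2^t$ linearly between consecutive integers.
\item For average-radius list-decoding, the list size is $\Theta\big(2^{\gamma/(s-2p)}\big(1+\frac{1}{\eps(1+\gamma)}\big)\big)$.
\item When $\gamma$ is below a positive constant depending on $p$, both list sizes are $(s+\gamma)/\eps+O(1)$.
\end{itemize}
Thus, near capacity, the two notions agree at the start of the tail and then separate, by a factor that grows exponentially with $\gamma$.

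The lower bounds come from planting either a few codewords of weight one or a subcode of small support. The upper bounds come from a decomposition of lists, which we prove using a version of Chang's lemma for the biased cube and the approximate duality theorem that follows from the polynomial Freiman--Ruzsa theorem.
\end{abstract}

\section{Introduction}

A binary linear code of length $n$ is a subspace $\cC\subseteq\F_2^n$, and its rate is $\dim(\cC)/n$. List-decoding \cite{Eli57,Woz58} concerns the number of codewords that can crowd around one word. Let $\wt(x)$ be the fraction of nonzero coordinates of $x$, and fix $p\in(0,1/2)$. The \emph{list size} of $\cC$ is
\[
L(\cC)=\max_{z\in\F_2^n}\big|\{c\in\cC:\wt(c+z)\le p\}\big|.
\]
It can be kept independent of $n$ at any rate below the capacity $1-h(p)$, where $h$ is the binary entropy function. We study the \emph{random linear code} with gap $\eps\in(0,1-h(p))$ to capacity. This is the kernel of a uniformly random binary matrix with $n$ columns and $\lceil sn\rceil$ rows, where
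\[
s=h(p)+\eps .
\]

\paragraph{The average-radius variant.}
Let $\Lavg(\cC)$ be the largest size of a set of codewords whose \emph{average} relative distance to some word is at most $p$ (see \cite{GN14}). Clearly $\Lavg(\cC)\ge L(\cC)$. Guruswami, Li, Mosheiff, Resch, Silas and Wootters \cite{GLM22} showed that a typical random binary linear code barely distinguishes the two. For small $\eps$, with high probability, both lie among the same three integers near $h(p)/\eps$.

\paragraph{The tail of the list size.}
The authors of \cite{GLM22} liken their result to the two-point concentration of random graph parameters. For a parameter this concentrated, it is natural to ask about large deviations. How unlikely is a list twice as long as usual, or one of length $1/\eps^2$? Do the two notions of list size still agree there? For $\gamma>0$, define
\[
L_\gamma=\max\{L:\Pr[L(\cC)\ge L]\ge 2^{-\gamma n}\},\qquad
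\Lavg_\gamma=\max\{L:\Pr[\Lavg(\cC)\ge L]\ge 2^{-\gamma n}\}.
\]
These are the list sizes one must allow in order to have failure probability below $2^{-\gamma n}$. Such a guarantee is what a union bound over exponentially many codes requires. For a completely random code, the usual union bound shows that list size $(1+\gamma)/\eps$ suffices. Linear codes turn out to behave quite differently.

\subsection{Contributions}

We determine $L_\gamma$ and $\Lavg_\gamma$ up to constant factors, and $L_\gamma$ more precisely near capacity. The formal statements are Theorems~\ref{thm:lower}, \ref{thm:ld} and~\ref{thm:avg}. Throughout, the alphabet is binary and $n$ is sufficiently large in terms of $p$, $\eps$ and $\gamma$. Implied constants depend only on $p$, so the estimates are uniform in $\eps$ and $\gamma$.

\begin{enumerate}
\item[(1)] \textbf{The tail for list-decoding.} Let $\Psi(t)=2^{\lfloor t\rfloor}(1+t-\lfloor t\rfloor)$. We prove that
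\[
L_\gamma=\frac{s}{\eps}\,\Psi\Big(\frac{\gamma}{s}\Big)+O\big(2^{\gamma/(s-2p)}\big)
\qquad\text{and}\qquad
L_\gamma\ge\tfrac12\,2^{\gamma/(s-2p)}.
\]
Hence $L_\gamma=\Theta(2^{\gamma/s}/\eps+2^{\gamma/(s-2p)})$. For fixed $\gamma$ and $\eps\to0$, this gives $L_\gamma$ up to an additive constant. Each doubling of the typical list size $h(p)/\eps$ then costs $h(p)$ in the exponent.

\item[(2)] \textbf{The tail for average-radius list-decoding.} We prove that
\[
\Lavg_\gamma=\Theta\Big(2^{\gamma/(s-2p)}\Big(1+\frac1{\eps(1+\gamma)}\Big)\Big).
\]
Here the faster of the two exponentials multiplies $1/\eps$, whereas in (1) it is only an additive term.

\item[(3)] \textbf{Agreement followed by separation.} There is $\gamma_0=\gamma_0(p)>0$ such that $L_\gamma$ and $\Lavg_\gamma$ both equal $(s+\gamma)/\eps+O(1)$ for $\gamma\le\gamma_0$. So the agreement found in \cite{GLM22} extends some way into the tail. By (1) and (2) it then ends: as $\eps\to0$ with $\gamma$ fixed, $\Lavg_\gamma/L_\gamma$ is of order
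\[
\frac{1}{1+\gamma}\cdot 2^{\gamma/(h(p)-2p)-\gamma/h(p)}.
\]
\end{enumerate}

For example, fix $\alpha>1$ and let $\eps$ be small. A list of size $\eps^{-\alpha}$ appears with probability $\eps^{(\beta+o(1))n}$, where $o(1)$ tends to zero with $\eps$ and
\[
\beta=\begin{cases}
\min\{(\alpha-1)h(p),\ \alpha(h(p)-2p)\}&\text{for list-decoding,}\\
(\alpha-1)(h(p)-2p)&\text{for average-radius list-decoding.}
\end{cases}
\]
The first exponent has a phase transition at $\alpha=h(p)/(2p)$. The second is strictly smaller for every $\alpha>1$.

\subsection{Overview of techniques}

\paragraph{Lower bounds.}
There are three ways to lengthen a list. First, one can add a linearly independent codeword to it, which multiplies the probability by $2^{-\eps n}$. Second, one can ask for a codeword of Hamming weight one. This costs a factor $2^{-sn}$ and essentially doubles every list. Alternating between these two moves traces out $\Psi$.

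Third, one can ask for a $d$-dimensional subcode supported on about $2pn$ coordinates. All of its $2^d$ words have weight about $p$, and the cost is $2^{-d(s-2p)n}$. This is cheaper per doubling, but it starts from a list of size one and so forfeits the factor $1/\eps$.

For average radius, that factor can be recovered. Shrink the support a little, so that the $2^d$ words have weight $p-\eta$. The code has many words of weight $p+O(\eps)$ anyway, and about $2^d\eta/\eps$ of them can be added before the average exceeds $p$.

\paragraph{Upper bounds.}
We must show that no other pattern of linear dependencies does better. Following \cite{MRRSW20}, we measure how unlikely a subspace is by the entropy of one of its coordinates, chosen at random. This turns the problem into a deterministic one. We then take a subspace $W$ of the span of the list that is as unlikely as possible, after a small penalty for dimension.

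Modulo $W$, the list consists of linearly independent vectors together with an exceptional part of low dimension. To see this, we compare a basis of the list with independent $\Ber(p)$ bits. Long parities of such bits are almost unbiased, whereas every list element is biased, so dependencies cost entropy. Moreover, two list elements lying over the same independent vector must be very close to each other. This part of the list therefore behaves like the first two constructions.

For the exceptional part we need the exact rate $s-2p$. A bit that equals $1$ with probability $p$ may have entropy $h(p)$. We show that if exponentially many parities of a random vector are this biased, then on a suitable subspace its entropy is only about $2p$ per dimension. That is the value in the third construction. This step uses approximate duality.

\subsection{Related work}

\paragraph{Typical list sizes.}
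After the exponential bound of \cite{ZP81}, list size $O(1/\eps)$ was obtained for some binary linear codes in \cite{GHSZ02}, and for random linear codes in \cite{GHK11}. The binary leading constant is due to \cite{LW21,GLM22}. Recently Silas \cite{Sil26} and Yuan and Zhu \cite{YZ26} proved the bound $h_q(p)/\eps+O_{p,q}(1)$ over every finite field. The latter also showed that over larger fields the typical average-radius list size can have a different leading constant. Our separation occurs over $\F_2$, where the typical constants coincide.

\paragraph{Existing tail bounds.}
The argument of \cite{GHK11} can be run with any fixed exponent $\gamma$, and then gives $L_\gamma\le C_{p,\gamma}/\eps$ with an unoptimized constant. Guruswami, Li and Singhal \cite{GLS26} build on it to get average-radius list size $C_{p,q}/\eps$ with failure probability $q^{-5n}$. We know of no earlier work that determines the dependence on $\gamma$. Linial and Mosheiff \cite{LM20} study moments of the number of codewords of a given weight, when the mean is exponentially large. Tail bounds for the maximum load of linear hashing \cite{JKZ25,Bsh26} allow an arbitrary set in place of the Hamming ball, while our exponent $s-2p$ is specific to the ball.

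\paragraph{Related techniques.}
Lemma~\ref{lem:chang} is in the spirit of Chang's lemma \cite{Cha02}, its entropic proof \cite{IMR14}, and the increasing chains of \cite{GHK11}. Its second step is a conditioning argument of the kind used in correlation rounding \cite{RT12}. Approximate duality was introduced in \cite{BZ11}. We use the bound of \cite{BLR14}, which is unconditional by \cite{GGMT25}. The polynomial Freiman--Ruzsa theorem has also been applied to Reed--Muller codes on random channels \cite{ASSV24}.

\subsection{Discussion and open problems}

\begin{itemize}
\item We find the leading constant of $\Lavg_\gamma$ only for small $\gamma$. What is it in general, and where does it first exceed that of $L_\gamma$?
\item Over $\F_q$, a list can also grow by taking scalar multiples, as in \cite{ELM26}. We expect this to change the function $\Psi$.
\item Our implied constants degrade as $p$ approaches $0$ or $1/2$. Bounds that are uniform in $p$ would be of interest.
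\item Approximate duality is needed only for the sharp dependence on $\gamma$. Can it be avoided?
\end{itemize}

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and collects the results we quote. Section~\ref{sec:lower} gives the lower bounds for both notions. The upper bounds are in Section~\ref{sec:ld} for list-decoding and in Section~\ref{sec:avg} for average-radius list-decoding.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Logarithms are binary. We fix $p\in(0,1/2)$, and ``constant'' means depending only on $p$. We always have $0<\eps<1-h(p)$ and $s=h(p)+\eps$, so $2p<s<1$. The code is $\cC=\ker M$, where $M$ is uniform in $\F_2^{m\times n}$ and $m=\lceil sn\rceil$. We write $W\le V$ when $W$ is a subspace of $V$.

The function $\Psi$ is convex and piecewise linear, with right derivative $2^{\lfloor t\rfloor}\le\Psi(t)$. Hence, for $t,\alpha\ge0$,
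\begin{equation}\label{eq:psi}
\Psi(t)=\max_{\ell\in\{0,1,\dots\}}2^\ell(t+1-\ell),\qquad 2^t\le\Psi(t)\le2^{t+1},\qquad \Psi(t+\alpha)\le e^\alpha\Psi(t).
\end{equation}

Let $H$ denote Shannon entropy. Let $Y\in\F_2^S$ and $\xi$ be jointly distributed, and let $0<r<1/2$. We write $\KL_r(Y\mid\xi)$ for the Kullback--Leibler divergence of the conditional law of $Y$ from $\Ber(r)^S$, averaged over $\xi$. Expanding the definition gives
\begin{equation}\label{eq:kl}
\KL_r(Y\mid\xi)=h(r)|S|-H(Y\mid\xi)-h'(r)\sum_{i\in S}\big(r-\Pr[Y_i=1]\big).
\end{equation}
By the inequalities of Pinsker and Jensen, for $S'\subseteq S$ and any $\F_2$-valued function $\phi$,
\begin{equation}\label{eq:pinsker}
\E(-1)^{\phi(\xi)+\sum_{i\in S'}Y_i}\le(1-2r)^{|S'|}+\sqrt{2\,\KL_r(Y\mid\xi)}.
\end{equation}
We use Gibbs' inequality in the following form: for every real function $\lambda$ on the range of a random variable $Z$,
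\begin{equation}\label{eq:gibbs}
H(Z)\le\E\lambda(Z)+\log\sum_z2^{-\lambda(z)}.
\end{equation}
For a single bit and a number $\lambda>0$, it yields $h(t)-\lambda t\le\log(1+2^{-\lambda})\le1/\lambda$.

\paragraph{Tools from \cite{MRRSW20} and \cite{GLM22}.}
Let $J$ be uniform in $\{1,\dots,n\}$. For $a\in\F_2^n$ let $X_a$ be the random bit $a_J$. Then $X_{a+b}=X_a+X_b$ and $H(X_a)=h(\wt(a))$. For a set $S$ of vectors, put $X_S=(X_a)_{a\in S}$. If $W$ is a subspace, then $X_W$ is a random linear functional on $W$.

\begin{definition}[Deficiency]
The deficiency of $W\le\F_2^n$ is $g(W)=s\dim W-H(X_W)$. A set $\Lambda\subseteq\F_2^n$ is \emph{$K$-bounded} if $g(W)\le K$ for every $W\le\spn\Lambda$.
\end{definition}

The next lemma is the first-moment bound of \cite{MRRSW20}, with the exponent recorded.

\begin{lemma}\label{lem:first}
Fix $\gamma'>\gamma>0$ and an integer $L$. For large $n$, the following hold with probability greater than $1-2^{-\gamma n}$. Every $W\le\cC$ of dimension at most $L$ has $g(W)\le\gamma'$. Every set of at most $L$ vectors in a coset of $\cC$ is $(\gamma'+s)$-bounded.
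\end{lemma}

\begin{proof}
At most $2^{nH(\tau)}$ matrices in $\F_2^{n\times d}$ have empirical row distribution $\tau$. The columns of a matrix of rank $d$ all lie in $\cC$ with probability $2^{-md}\le2^{-sdn}$. Summing over $d$ and $\tau$, the first claim fails with probability at most $L(n+1)^{2^L}2^{-\gamma'n}$. If $W\le\cC+\spn\{z\}$, then $W\cap\cC$ has codimension at most one in $W$. So $g(W)\le g(W\cap\cC)+s$, which gives the second claim.
\end{proof}

\begin{theorem}[{\cite[Theorem 4.1]{GLM22}}, with $q=2$ and $\delta=1/2$]\label{thm:typical}
For every sufficiently small $\eps'>0$, a random binary linear code of rate $1-h(p)-\eps'$ has list size at least $\lfloor h(p)/\eps'-1/2\rfloor$ with probability tending to $1$ as the length grows.
\end{theorem}

\paragraph{Approximate duality.}
Ben-Sasson, Lovett and Ron-Zewi derived the following from the polynomial Freiman--Ruzsa conjecture over $\F_2$, which was later proved by Gowers, Green, Manners and Tao.

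\begin{theorem}[{\cite[Lemma 1.10]{BLR14}} and \cite{GGMT25}]\label{thm:duality}
There is an absolute constant $c$ such that the following holds for $d\ge2$. Let $S,Q\subseteq\F_2^d$ be nonempty, with $\big|\E_{v\in S,z\in Q}(-1)^{\langle v,z\rangle}\big|\ge2^{-\sqrt d}$. Then there are $S'\subseteq S$ and $Q'\subseteq Q$, each of relative size at least $2^{-cd/\log d}$, such that $\langle v,z\rangle$ is constant on $S'\times Q'$.
\end{theorem}

\section{Lower bounds for both notions of list size}\label{sec:lower}

The constructions from the overview give three bounds.

\begin{theorem}\label{thm:lower}
Fix $p\in(0,1/2)$. For all $\eps\in(0,1-h(p))$, all $\gamma>0$ and all sufficiently large $n$:
\begin{enumerate}
\item[(a)] $L_\gamma\ge\frac s\eps\Psi(\gamma/s)-O(2^{\gamma/s})$;
\item[(b)] $\Lavg_\gamma\ge L_\gamma\ge\frac12\,2^{\gamma/(s-2p)}$;
\item[(c)] $\Lavg_\gamma\ge\Omega\big(2^{\gamma/(s-2p)}/(\eps(1+\gamma))\big)$.
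\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:lower}}

Parts (b) and (c) use the following lemma, which is proved in Section~\ref{sec:plant}.

\begin{lemma}[Planting a subcode]\label{lem:plant}
Fix integers $d,N\ge0$ and numbers $w\in(0,2p)$, $x>w/2$ and $y\in(0,1/2]$, with $d(s-w)<\gamma$ and $h(y)>s$. For large $n$, with probability at least $2^{-\gamma n}$, the code $\cC$ contains $2^d$ words of weight at most $x$ and $N$ further words of weight at most $y$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, assuming Lemma~\ref{lem:plant}]
(a) By \eqref{eq:psi} the claim is trivial unless $\eps$ is below a small constant, so assume that it is. Put
\[
\ell=\lceil\gamma/s\rceil-1,\qquad\gamma_1=\gamma-\ell s\in(0,s],\qquad N=\Big\lceil\frac{h(p)+\gamma_1}{\eps}\Big\rceil-2,\qquad\eps'=\frac{h(p)}{N+1}.
\]
Let $n'=n-\lceil\ell/p\rceil$ and $m'=\min\{m,\lfloor(h(p)+\eps')n'\rfloor\}$. We expose three disjoint blocks of $M$.

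The first $\ell$ columns vanish with probability $2^{-\ell m}$. Next take the block formed by the first $m'$ rows and the last $n'$ columns. Removing rows only enlarges a kernel, so Theorem~\ref{thm:typical} applies. With probability at least $1/2$, the kernel of this block has $N$ words within $pn'$ positions of a common center. By translating, we may take one of these words to be zero. Finally, the remaining $m-m'$ rows of the last $n'$ columns annihilate these words with probability at least $2^{-(m-m')(N-1)}$.

Up to a term independent of $n$, we have $(m-m')(N-1)\le n\max\{0,\eps(N+1)-h(p)\}$. This maximum is strictly less than $\gamma_1$. So for large $n$ all three events occur with probability at least $2^{-\gamma n}$. When they do, we may add to each of the $N$ words any vector supported on the first $\ell$ coordinates. This gives $2^\ell N$ codewords within $pn'+\ell\le pn$ positions of one center. Since $s\Psi(\gamma/s)=2^\ell(s+\gamma_1)$ and $N\ge(s+\gamma_1)/\eps-3$, part (a) follows.

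(b) Take $d=\lceil\gamma/(s-2p)\rceil-1$, so that $d(s-2p)<\gamma$. Apply Lemma~\ref{lem:plant} with $x=p$, $y=1/2$, $N=0$ and $w$ slightly below $2p$.

(c) Put $\eta=p/(4(1+\gamma))$, $w=2p-4\eta$ and $x=p-\eta$. Let
\[
d=\Big\lceil\frac\gamma{s-w}\Big\rceil-1\ge\frac{\gamma}{s-2p}-\frac{4\eta\gamma}{(s-2p)^2}-1=\frac\gamma{s-2p}-O(1).
\]
Let $y=\min\{1/2,\ p+\eps/(1-h(p))\}$. On $[p,1/2]$ the function $h$ lies above its chord, whose slope exceeds $1-h(p)$, so $h(y)>s$. Apply Lemma~\ref{lem:plant} with $N=\lfloor2^d\eta/(y-p)\rfloor$. The resulting words have average weight at most $p$, and their number is $2^d+N\ge2^d\eta(1-h(p))/\eps$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:plant}}\label{sec:plant}

\begin{proof}
Let $M_1$ consist of the first $n_1=\lfloor wn\rfloor<m$ columns of $M$. Its first $n_1-d$ columns are linearly independent with probability at least $1/2$. Each of the other $d$ columns then lies in their span with probability $2^{n_1-d-m}$. Hence, for large $n$,
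\[
\Pr[\dim\ker M_1=d]\ge\tfrac12\,2^{-d(m-n_1+d)}\ge2\cdot2^{-\gamma n}.
\]
Condition on this event. By symmetry, $\ker M_1$ is a uniformly random $d$-dimensional subspace of $\F_2^{n_1}$. Since $x>w/2$, with probability $1-o(1)$ each of its words has at most $xn$ nonzero coordinates. Padded with zeros, these words lie in $\cC$.

Now fix $M_1$. Let $T$ be the set of words of weight at most $y$ that are nonzero somewhere outside the first $n_1$ coordinates. Each lies in $\cC$ with probability $2^{-m}$. As $h(y)>s>w$, the mean $\mu$ of $|T\cap\cC|$ tends to infinity. If two words of $T$ differ outside the first $n_1$ coordinates, the events that they lie in $\cC$ are independent. Otherwise these events are disjoint, unless the difference lies in $\ker M_1$. So the variance is at most $2^d\mu$. By Chebyshev's inequality, $|T\cap\cC|\ge N$ with probability $1-o(1)$.
\end{proof}

\section{Upper bounds for list-decoding}\label{sec:ld}

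We now match parts (a) and (b) of Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:ld}
Fix $p\in(0,1/2)$. For all $\eps\in(0,1-h(p))$, all $\gamma>0$ and all sufficiently large $n$,
\[
L_\gamma\le\frac s\eps\,\Psi\Big(\frac\gamma s\Big)+O\big(2^{\gamma/(s-2p)}\big).
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:ld}}

The main ingredient is a decomposition of bounded sets. Section~\ref{sec:avg} needs it at radii slightly above $p$, so we state it in that generality. Let $p_1=(2p+1)/4$, and call $r$ \emph{admissible} if $p\le r\le p_1$ and $h(r)\le s$. We use three more positive constants:
\begin{itemize}
\item $\kappa=\min\{h(r)-2r:p\le r\le p_1\}$, so that $s-2r\ge\kappa$ for admissible $r$;
\item $c_0$, the divergence of $\Ber(1/2)$ from $\Ber(p_1)$;
\item $t^*\in(0,1/2)$, defined by $h(t^*)=p$.
\end{itemize}

\begin{lemma}[Decomposition]\label{lem:structure}
Let $r$ be admissible, and let $\Lambda$ be a $K$-bounded set of vectors of weight at most $r$. There are a subspace $W\le\spn\Lambda$, a partition $\Lambda=\Lambda_0\cup\Lambda_1\cup\dots\cup\Lambda_N$ with $\Lambda_0$ possibly empty, and numbers $t_1,\dots,t_N\in[0,t^*]$, with the following properties.
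\begin{enumerate}
\item[(i)] For every $x\in[0,r]$, the set $\Lambda_0$ has $O(2^{K/(s-2x)})$ vectors of weight at most $x$.
\item[(ii)] Every $W'\le W$ has $g(W')\le g(W)$; in particular $g(W)\ge0$. Moreover
\[
g(W)+\sum_{i=1}^N\big(s-h(r)+c_0t_i\big)\le K.
\]
\item[(iii)] For $i\ge1$ we have $\Lambda_i\subseteq b_i+W$, where the vectors $b_i\in\Lambda_i$ are linearly independent. Also $|\Lambda_i|\le2^{K/(s-p)}$, and all $a,a'\in\Lambda_i$ satisfy
\[
\wt(a+a')\le t_i\qquad\text{and}\qquad h(\wt(a))\ge h(r)-c_0t_i.
\]
\end{enumerate}
\end{lemma}

We first deduce the theorem. Since $\frac1{s-2p}-\frac1{s-p}\ge p$, we have
\begin{equation}\label{eq:absorb}
(1+K)^3\,2^{K/(s-p)}=O\big(2^{K/(s-2p)}\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ld}, assuming Lemma~\ref{lem:structure}]
Put $K=\gamma+\eps+s$ and
\[
\Phi=s\Psi(K/s-1)=\max_{\ell}2^\ell(K-\ell s).
\]
By \eqref{eq:psi}, $\Phi/\eps\le\frac s\eps\Psi(\gamma/s)+O(2^{\gamma/s})$. Also $2^{K/(s-2p)}=O(2^{\gamma/(s-2p)})$. We will show that every $K$-bounded set $\Lambda$ of vectors of weight at most $p$ satisfies
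\begin{equation}\label{eq:goal}
|\Lambda|\le\Phi/\eps+O\big(2^{K/(s-2p)}\big).
\end{equation}
This suffices. Indeed, let $L$ be the least integer exceeding the right side. Subtracting the center from $L$ codewords in a ball gives $L$ vectors of weight at most $p$ in a coset of $\cC$. So Lemma~\ref{lem:first}, with $\gamma'=\gamma+\eps$, gives $\Pr[L(\cC)\ge L]<2^{-\gamma n}$.

Apply Lemma~\ref{lem:structure} with $r=p$, and let $t_0=p^4/(16K^2)$. By (ii), at most $K/(c_0t_0)=O(K^3)$ indices $i\ge1$ have $t_i>t_0$. By (i), (iii) and \eqref{eq:absorb}, these parts and $\Lambda_0$ fit into the error term of \eqref{eq:goal}. Discard them. If any parts remain, renumber them so that $t_0\ge t_1\ge\dots\ge t_N$. The inequality in (ii) still holds.

Let $\ell(t)$ be the dimension of the span of the vectors of weight at most $t$ in $W$. By (iii), $|\Lambda_i|\le2^{\ell(t_i)}$. For $t\le t^*$, subadditivity of entropy shows that this span has deficiency at least $\ell(t)(s-h(t))$. So (ii) gives
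\begin{equation}\label{eq:budget}
\ell(t)\big(s-h(t)\big)+\eps N+c_0\sum_{i=1}^Nt_i\le K.
\end{equation}
Put $\ell=\ell(t_1)$. Then $\ell\le K/(s-p)\le K/p$. As $h(t_1)\le2\sqrt{t_0}$, it follows that $\ell h(t_1)\le p/2\le s/4$. Let $t=t_{\lceil N/2\rceil}$. There are two cases.

Suppose that $\ell(t)<\ell$. Then at least half of the parts have size at most $2^{\ell-1}$. By \eqref{eq:budget} at $t_1$ and by \eqref{eq:psi},
\[
\sum_{i=1}^N|\Lambda_i|\le\frac34\,2^\ell N\le\frac3{4\eps}\,2^\ell\Big(K+\frac s4-\ell s\Big)\le\frac{3e^{1/4}}4\cdot\frac\Phi\eps\le\frac\Phi\eps.
\]

Suppose instead that $\ell(t)=\ell$. The parts have total size at most $2^\ell N$, which we may assume exceeds $\Phi/\eps$. By \eqref{eq:budget} at $t_1$ we have $\ell s\le K+s/4$. So $\Phi\ge s2^{K/s-1}\ge s2^{\ell-2}$, and hence $\eps N\ge s/4$. Now apply \eqref{eq:budget} at $t$:
\[
\eps N\le K-\ell s+\ell h(t)-\frac{c_0tN}2\le K-\ell s+\frac{2\ell^2}{c_0N}.
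\]
The last step is trivial for $\ell=0$. Otherwise it is the bound $h(t)-\lambda t\le1/\lambda$ with $\lambda=c_0N/(2\ell)$. Multiplying by $2^\ell/\eps$ and using $\eps N\ge s/4$ gives $2^\ell N\le\Phi/\eps+O(\ell^22^\ell)$. Together with \eqref{eq:absorb}, this proves \eqref{eq:goal}.
\end{proof}

\begin{remark}
The exponential growth of the coefficient of $1/\eps$ is due entirely to codewords of very low weight. Suppose that $\cC$ has relative distance at least $\delta>0$. Then every part with $t_i<\delta$ is a singleton, at most $K/(c_0\delta)$ parts have $t_i\ge\delta$, and $N\le K/\eps$. So with probability greater than $1-2^{-\gamma n}$, either $\cC$ has relative distance below $\delta$, or $L(\cC)\le(s+\gamma)/\eps+O(2^{\gamma/(s-2p)}/\delta)$.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:structure}}

We need two auxiliary lemmas. The first confines the linear dependencies of $\Lambda$ to a subspace of small dimension.

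\begin{lemma}\label{lem:chang}
There is a constant $C_1\ge1$ such that the following holds. Let $r$, $\Lambda$ and $K$ be as in Lemma~\ref{lem:structure}, let $W\le\spn\Lambda$, and put $K'=K-g(W)$. Then there are a subspace $U$ with $W\le U\le\spn\Lambda$ and $\dim(U/W)\le C_1K'$, and vectors $b_1,\dots,b_N\in\Lambda$ that are linearly independent modulo $W$, such that
\[
\Lambda\subseteq U\cup\bigcup_{i=1}^N(b_i+U)\qquad\text{and}\qquad H(X_{b_i}\mid X_U)\ge h(r)-c_0t^*\ \text{ for all }i.
\]
\end{lemma}

\begin{proof}
Let $B\subseteq\Lambda$ be a basis of $\spn\Lambda$ modulo $W$. For $a\in\spn\Lambda$, let $\bar a\in\F_2^B$ be its coordinate vector. Then $X_a+\langle\bar a,X_B\rangle$ is a function of $X_W$. For $S\subseteq B$, the bound $g(W+\spn S)\le K$ gives
\begin{equation}\label{eq:basis}
H(X_S\mid X_W)\ge s|S|-K'\ge h(r)|S|-K'.
\end{equation}
In particular, $\KL_r(X_B\mid X_W)\le K'$ by \eqref{eq:kl}. Put $\rho=1-2r$. Fix a constant integer $k$ with $\log(1+(1-2p)^k)\le(1-h(p_1))/2$.

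\emph{Step 1: long dependencies.} An information set of $E\le\F_2^B$ is a set $I\subseteq B$ for which the restriction map $E\to\F_2^I$ is bijective. Choose $a_1,\dots,a_j\in\Lambda$ such that $\bar a_1,\dots,\bar a_j$ are linearly independent and their span $E$ has $k$ pairwise disjoint information sets $I_1,\dots,I_k$. Take $j\ge0$ as large as possible, and let $T=I_1\cup\dots\cup I_k$.

We claim that for each $a\in\Lambda$, some vector of $\bar a+E$ has fewer than $k$ nonzero coordinates outside $T$. Suppose not; then $\bar a\notin E$. For each $i$, let $v_i$ be the unique vector of $\bar a+E$ that vanishes on $I_i$. We can pick distinct coordinates $q_1,\dots,q_k\notin T$ with $v_i$ nonzero at $q_i$. The sets $I_i\cup\{q_i\}$ are then disjoint information sets of $E+\spn\{\bar a\}$, contradicting maximality.

Next we bound $j$. Let $\pi(y)=(\langle\bar a_i,y\rangle)_{i\le j}$, and let $|e|$ count the nonzero coordinates of $e$. For $y\sim\Ber(r)^B$, Fourier inversion and H\"older's inequality show that each value of $\pi(y)$ has probability at most
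\[
2^{-j}\sum_{e\in E}\rho^{|e|}\le2^{-j}\prod_{i=1}^k\Big(\sum_{e\in E}\rho^{k|e_{I_i}|}\Big)^{1/k}=2^{-j}(1+\rho^k)^j.
\]
On the other hand, $H(\pi(X_B)\mid X_W)=H(X_{a_1},\dots,X_{a_j}\mid X_W)\le jh(r)$. Applying $\pi$ to both distributions cannot increase divergence, so
\[
K'\ge\KL_r(X_B\mid X_W)\ge j\big(1-\log(1+\rho^k)-h(r)\big)\ge j\,\frac{1-h(p_1)}2.
\]
Thus $U_1=W+\spn(\{a_1,\dots,a_j\}\cup T)$ satisfies $\dim(U_1/W)\le(k+1)j=O(K')$.

\emph{Step 2: short dependencies.} Fix a constant $\delta\in(0,c_0t^*]$ such that $\sqrt{2k\delta}<\rho-\rho^2$ for all $r\in[p,p_1]$. Choose $S\subseteq B\setminus T$ to maximize $(h(r)-\delta)|S|-H(X_S\mid X_{U_1})$. Comparing with the empty set and using \eqref{eq:basis},
\[
\delta|S|\le h(r)|S|-H(X_S\mid X_{U_1})\le K'+\dim(U_1/W)=O(K').
\]
So $U=U_1+\spn S$ has $\dim(U/W)=O(K')$. Let $b_1,\dots,b_N$ be the elements of $B\setminus(T\cup S)$. By the choice of $S$, every $S'\subseteq\{b_1,\dots,b_N\}$ satisfies $H(X_{S'}\mid X_U)\ge(h(r)-\delta)|S'|$. For singletons this gives the required entropy bound. In general, by \eqref{eq:kl}, it gives $\KL_r(X_{S'}\mid X_U)\le\delta|S'|$.

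By Step 1, each $a\in\Lambda$ equals $u+\sum_{b\in S'}b$ for some $u\in U$ and some such $S'$ with $|S'|<k$. Then \eqref{eq:pinsker} gives
\[
\rho\le\E(-1)^{X_a}\le\rho^{|S'|}+\sqrt{2k\delta},
\]
which forces $|S'|\le1$.
\end{proof}

The second lemma is a Fano-type inequality, in which an error probability $x$ costs $2x$ bits per dimension in place of $h(x)$.

\begin{lemma}\label{lem:fano}
For every $\eta\in(0,1)$ there is $C_\eta$ such that the following holds. Let $S$ be a nonempty subset of a finite-dimensional space $V_0$ over $\F_2$. Then there is an affine subspace $a_0+V_1\subseteq V_0$, of some dimension $d$, with
\begin{equation}\label{eq:size}
\log|S|\le d+\eta(\dim V_0-d)
\end{equation}
and with the following property. Put $S_1=\{v\in V_1:a_0+v\in S\}$. Let a random linear functional $Z$ on $V_1$ and a random function $F:S_1\to\F_2$ be jointly distributed, with $\Pr[Z(v)\ne F(v)]\le x$ for all $v\in S_1$. Then
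\[
H(Z\mid F)\le2xd+C_\eta.
\]
\end{lemma}

\begin{proof}
Choose the affine subspace $A=a_0+V_1$ to maximize $|S\cap A|\,2^{-\eta\dim A}$. Comparing with $V_0$ gives \eqref{eq:size} and shows that $S_1$ is nonempty. Comparing with the affine subspaces of $A$ shows that
\begin{equation}\label{eq:spread}
|S_1\cap A'|\le2^{-\eta j}|S_1|\quad\text{for every affine subspace $A'\subseteq V_1$ of codimension $j$.}
\end{equation}
Since $H(Z)\le d$, we may assume that $d$ is large in terms of $\eta$. For $f:S_1\to\F_2$ and a linear functional $z$ on $V_1$, put $\theta_f(z)=\E_{v\in S_1}(-1)^{z(v)+f(v)}$.

First take $f=0$, and let $Q=\{z:\theta_0(z)\ge1/(2d^2)\}$. Theorem~\ref{thm:duality} applies to $S_1$ and $Q$, and gives subsets $S'$ and $Q'$. The set $S'$ lies in an affine subspace of codimension $\dim\spn Q'\ge\log|Q'|$. So \eqref{eq:spread} gives $2^{-cd/\log d}\le|Q'|^{-\eta}$, and therefore
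\[
|Q|\le2^{(1+1/\eta)cd/\log d}.
\]

Now fix any $f$, and let $P=\{z:\theta_f(z)\ge1/d\}$. If $P$ is nonempty, then Cauchy--Schwarz, as in the Johnson bound, gives
\[
\frac1{d^2}\le\Big(\E_{z\in P}\theta_f(z)\Big)^2\le\E_{z,z'\in P}\theta_0(z+z')\le\frac1{2d^2}+\frac{|Q|}{|P|}.
\]
Hence $|P|\le2d^2|Q|$. By \eqref{eq:spread} with $j=1$, distinct functionals differ on at least a fraction $\beta=1-2^{-\eta}$ of $S_1$. So at most one $z$ has $\theta_f(z)>1-\beta$. Treating separately this functional, the rest of $P$, and the functionals outside $P$, we get
\[
\sum_z2^{-(1-\theta_f(z))d}\le1+|P|\,2^{-\beta d}+2^d\,2^{-(d-1)}\le4
\]
for large $d$. Apply \eqref{eq:gibbs} conditionally on each value of $F$. This gives
\[
H(Z\mid F)\le d\cdot\E\big[1-\theta_F(Z)\big]+2\le2xd+2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Choose $W\le\spn\Lambda$ to maximize $g(W)-\frac\kappa2\dim W$. For $W'\le\spn\Lambda$, comparison with $W'$ and with $W+W'$ respectively gives
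\begin{align}
g(W)&\ge g(W')+\tfrac\kappa2(\dim W-\dim W')&&\text{if }W'\le W,\label{eq:inside}\\
H(X_{W'}\mid X_W)&\ge(s-\tfrac\kappa2)\dim W'\ge(2r+\tfrac\kappa2)\dim W'&&\text{if }W'\cap W=\{0\}.\label{eq:outside}
\end{align}
Take $K'$, $U$ and $b_1,\dots,b_N$ from Lemma~\ref{lem:chang}. Let $\Lambda_i=\Lambda\cap(b_i+W)$, and let $\Lambda_0$ be the rest of $\Lambda$. Define $t_i$ by
\[
c_0t_i=h(r)-H(X_{b_i}\mid X_W).
\]
Then $0\le t_i\le t^*$, because $\wt(b_i)\le r$ and $W\le U$.

\emph{Property (ii).} The first statement follows from \eqref{eq:inside}. For the second,
\[
K\ge g(W+\spn\{b_1,\dots,b_N\})\ge g(W)+\sum_i\big(s-H(X_{b_i}\mid X_W)\big).
\]

\emph{Property (iii).} We claim that if $a,a'\in\Lambda$ and $u=a+a'$ lies in a subspace $U'$, then
\begin{equation}\label{eq:close}
c_0\wt(u)\le h(r)-H(X_a\mid X_{U'}).
\end{equation}
This is clear for $u=0$. Otherwise, note that the right side is the same for $a$ and for $a'$. When $X_u=1$, exactly one of $X_a,X_{a'}$ equals $1$. So we may assume that $\Pr[X_a=1\mid X_u=1]\ge1/2$. Then \eqref{eq:kl} gives
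\[
h(r)-H(X_a\mid X_{U'})\ge h(r)-H(X_a\mid X_u)\ge\KL_r(X_a\mid X_u)\ge c_0\Pr[X_u=1],
\]
which is \eqref{eq:close}.

Every $a\in\Lambda_i$ has $H(X_a\mid X_W)=h(r)-c_0t_i$. Hence $h(\wt(a))\ge h(r)-c_0t_i$, and \eqref{eq:close} gives $\wt(a+a')\le t_i$ for $a'\in\Lambda_i$. If these differences span a space of dimension $\ell$, its deficiency is at least $\ell(s-h(t^*))=\ell(s-p)$. So $|\Lambda_i|\le2^\ell\le2^{K/(s-p)}$.

\emph{Property (i).} We first check that $\Lambda_0\subseteq U$. If $a\in\Lambda\cap(b_i+U)$, then $u=a+b_i$ has weight at most $t^*$, by \eqref{eq:close} with $U'=U$. So $H(X_u)\le p<2r$, and \eqref{eq:outside} forces $u\in W$. Thus $a\in\Lambda_i$.

Assume that $\Lambda_0$ is nonempty, and set $\eta=\min\{\kappa/2,1/C_1\}$. We count the cosets of $W$ that meet $\Lambda_0$. Write $U=W\oplus V_0$, and apply Lemma~\ref{lem:fano} to
\[
S=\{v\in V_0:(v+W)\cap\Lambda_0\ne\emptyset\}.
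\]
For $v\in S_1$, choose $w_v\in W$ with $a_0+v+w_v\in\Lambda_0$. Let $Z=X_{V_1}$ and $F(v)=X_{a_0}+X_{w_v}$. Then $\Pr[Z(v)\ne F(v)]\le r$, and $F$ is determined by $X_W$ and one more bit. By \eqref{eq:outside},
\[
(2r+\tfrac\kappa2)d\le H(X_{V_1}\mid X_W)\le1+H(Z\mid F)\le2rd+O(1).
\]
So $d=O(1)$. Since $\eta\dim V_0\le K'$, \eqref{eq:size} shows that $\Lambda_0$ meets $O(2^{K'})$ cosets.

Next fix a coset $a+W$ that contains a vector of weight at most $x$. Apply Lemma~\ref{lem:fano} afresh, with $V_0=W$ and $S=\{v\in W:\wt(a+v)\le x\}$. Take $Z=X_{V_1}$, and let $F$ be the constant function with value $X_{a+a_0}$. Then $H(X_{V_1})\le1+H(Z\mid F)\le2xd+O(1)$. By \eqref{eq:inside} and \eqref{eq:size},
\[
g(W)\ge(s-2x)d+\tfrac\kappa2(\dim W-d)-O(1)\ge(s-2x)\log|S|-O(1).
\]
As $\kappa\le s-2x\le1$, the number of vectors of weight at most $x$ in $\Lambda_0$ is
\[
O\big(2^{K'+g(W)/(s-2x)}\big)=O\big(2^{K/(s-2x)}\big).\qedhere
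\]
\end{proof}

\section{Upper bounds for average-radius list-decoding}\label{sec:avg}

Part (a) below matches parts (b) and (c) of Theorem~\ref{thm:lower}. Part (b) matches Theorem~\ref{thm:lower}(a), because $s\Psi(\gamma/s)=s+\gamma$ for $\gamma\le s$.

\begin{theorem}\label{thm:avg}
Fix $p\in(0,1/2)$. There is $\gamma_0\in(0,p/2)$ such that, for all $\eps\in(0,1-h(p))$, all $\gamma>0$ and all sufficiently large $n$:
\begin{enumerate}
\item[(a)] $\Lavg_\gamma=O\big(2^{\gamma/(s-2p)}\big(1+\frac1{\eps(1+\gamma)}\big)\big)$;
\item[(b)] if $\gamma\le\gamma_0$, then $\Lavg_\gamma\le(s+\gamma)/\eps+O(1)$.
\end{enumerate}
\end{theorem}

\subsection{From average radius to weighted counts}

Deleting the farthest point of a list does not increase its average distance to the center. So if $\Lavg(\cC)\ge L$, some coset of $\cC$ contains a set $\Gamma$ of exactly $L$ vectors with average weight at most $p$. As in Section~\ref{sec:ld}, it is therefore enough to bound $|\Gamma|$ under the conclusions of Lemma~\ref{lem:first}, for a value $\gamma'>\gamma$ of our choice. For admissible $r>p$, let $\Lambda=\{a\in\Gamma:\wt(a)\le r\}$. Then
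\begin{equation}\label{eq:surplus}
(r-p)|\Gamma|\le\sum_{a\in\Gamma}(r-\wt(a))\le\sum_{a\in\Lambda}(r-\wt(a)).
\end{equation}

For part (b) we also need an entropy form of \cite[Lemma 5.5]{GLM22} that tracks the loss due to $\gamma'$. Its proof mirrors the doubling step of \cite{GHSZ02}. For a nonempty set $\Lambda$, let $V_\Lambda$ be the span of the differences of its elements, and put $\nu(\Lambda)=|\Lambda|-1-\dim V_\Lambda$.

\begin{lemma}\label{lem:halving}
If $g(W)\le\gamma'$ for all $W\le V_\Lambda$, then
\[
\sum_{a\in\Lambda}\big(s-h(\wt(a))\big)\le s+\gamma'+\nu(\Lambda)\gamma'.
\]
\end{lemma}

\begin{proof}
Every $W\le V_\Lambda$ has $H(X_W)\ge(s-\gamma')\dim W$. We show by induction on $|\Lambda|$ that
\begin{equation}\label{eq:halving}
\sum_{a\in\Lambda}H(X_a)\ge H(X_\Lambda)+(s-\gamma')\nu(\Lambda).
\end{equation}
This is trivial for $|\Lambda|=1$. Otherwise, two cosets of a hyperplane of $V_\Lambda$ split $\Lambda$ into nonempty sets $\Lambda'$ and $\Lambda''$. We have $\dim V_\Lambda=\dim(V_{\Lambda'}+V_{\Lambda''})+1$. With $W=V_{\Lambda'}\cap V_{\Lambda''}$, this gives $\nu(\Lambda)=\nu(\Lambda')+\nu(\Lambda'')+\dim W$. Each of $X_{\Lambda'}$ and $X_{\Lambda''}$ determines $X_W$, so
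\[
H(X_{\Lambda'})+H(X_{\Lambda''})\ge H(X_\Lambda)+H(X_W).
\]
Adding the inductive bounds for $\Lambda'$ and $\Lambda''$ proves \eqref{eq:halving}. The lemma follows because $H(X_\Lambda)\ge H(X_{V_\Lambda})\ge s\dim V_\Lambda-\gamma'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:avg}}

\begin{proof}[Proof of part (a)]
Take $\gamma'=\gamma+1$, so that $\Gamma$ is $K$-bounded with $K=\gamma+2$. Let
\[
r=p+c_1\min\{\eps,1/K\},\qquad\text{where }c_1=\min\{1/h'(p),\ p_1-p\}.
\]
By concavity of $h$, this radius is admissible. Also $K/(s-2r)=K/(s-2p)+O(1)$. Apply Lemma~\ref{lem:structure} to $\Lambda$.

For $0\le x\le r$ we have $\frac1{s-2x}\le\frac1{s-2r}-2(r-x)$. So (i) gives
\[
\sum_{a\in\Lambda_0}(r-\wt(a))=\int_0^r\big|\{a\in\Lambda_0:\wt(a)\le x\}\big|\,dx=O\Big(\frac{2^{K/(s-2p)}}K\Big).
\]
For $a\in\Lambda_i$ with $i\ge1$, concavity and (iii) give $h'(p_1)(r-\wt(a))\le h(r)-h(\wt(a))\le c_0t_i$. By (ii), $\sum_ic_0t_i\le K$. So these parts contribute $O(K2^{K/(s-p)})$ to \eqref{eq:surplus}, which is again $O(2^{K/(s-2p)}/K)$ by \eqref{eq:absorb}. Dividing by $r-p$ gives
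\[
|\Gamma|=O\Big(2^{K/(s-2p)}\max\Big\{1,\frac1{\eps K}\Big\}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
If $\eps>h(p_1)-h(p)$, then part (a) already gives $\Lavg_\gamma=O(1)$. Otherwise there is an admissible $r>p$ with $h(r)=s$. Take $\gamma'=\gamma+\min\{\gamma,\eps\}\le2\gamma_0<p$ and $K=s+\gamma'\le2$. For $a\in\Lambda$ put $\sigma_a=h'(r)(r-\wt(a))\ge0$. We claim that
\begin{equation}\label{eq:sigma}
\sum_{a\in\Lambda}\sigma_a\le K.
\end{equation}
This suffices. By concavity, $\eps/h'(p)\le r-p\le\eps/h'(p_1)$, and so $h'(p)/h'(r)=1+O(\eps)$. Hence \eqref{eq:surplus} and \eqref{eq:sigma} give $|\Gamma|\le(1+O(\eps))K/\eps\le(s+\gamma)/\eps+O(1)$.

We first show that $\nu=\nu(\Lambda)$ is bounded. Apply Lemma~\ref{lem:structure}. Two distinct elements of a part $\Lambda_i$ with $i\ge1$ would differ by a nonzero codeword of weight at most $t^*$. Its span would have deficiency at least $s-p>\gamma'$, which is impossible. So these parts are the linearly independent singletons $\{b_i\}$, and $\nu\le|\Lambda_0|=O(1)$.

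Let $B\subseteq\Lambda$ be a maximal affinely independent set, so that $|\Lambda\setminus B|=\nu$. We have $H(X_B)\ge H(X_{V_\Lambda})\ge s(|B|-1)-\gamma'$. Thus \eqref{eq:kl}, without conditioning, gives
\[
\sum_{a\in B}\sigma_a+\KL_r(X_B)=s|B|-H(X_B)\le K.
\]
Suppose that \eqref{eq:sigma} fails. Then $\nu\ge1$ and $\sum_{a\in\Lambda\setminus B}\sigma_a>\KL_r(X_B)$. An element of $\Lambda\setminus B$ has weight at most $r$ and is a sum of at least three distinct elements of $B$. So \eqref{eq:pinsker} gives $\KL_r(X_B)\ge(\rho-\rho^3)^2/2=\Omega(1)$, where $\rho=1-2r$. Since $\nu=O(1)$, some $a^*\in\Lambda$ has $r-\wt(a^*)=\Omega(1)$.

By \eqref{eq:kl}, $s-h(\wt(a))=\sigma_a+\KL_r(X_a)$ for every $a\in\Lambda$. By \eqref{eq:pinsker}, $\KL_r(X_{a^*})=\Omega(1)$. Therefore
\[
\sum_{a\in\Lambda}\big(s-h(\wt(a))\big)\ge K+\Omega(1).
\]
But Lemma~\ref{lem:halving} bounds this sum by $K+\nu\gamma'=K+O(\gamma_0)$. None of the implied constants depends on $\gamma_0$, so this is a contradiction once $\gamma_0$ is small enough in terms of $p$.
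\end{proof}

\end{document}
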